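# The Price of the Ignorance State – Tight Monotone and Conditional Lower Bounds for Lower Bound Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lower Bound Bayesian Network (LBBN) approximates lower probabilities by giving each variable one extra state. For a node with $p$ parents of $s$ states, the table grows from $s^p$ to $(s+1)^p$ rows. We show that, for fixed $s$ and growing $p$, the base $s+1$ cannot be lowered in two models of computation. First, there are polytrees with arbitrarily small local ignorance on which every monotone real circuit for the LBBN value has $(s+1)^{(1-\varepsilon)p}$ gates, even if it may err by an exponential factor. This bound is unconditional. On the same networks, the *exact* lower probability has monotone circuits of size $O(ps^p)$. Second, under the Strong Exponential Time Hypothesis (SETH), the base $s+1$ is optimal for general algorithms that compute the LBBN value exactly, with respect to both in-degree and treewidth. The bounds for a single node extend, with base $V$, to every family of $V>s$ focal sets (with suitable masses in the monotone case). Under SETH they also extend to exact inference from any fixed credal set with $V>s$ vertices.

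## 1 INTRODUCTION

A *credal network* is a Bayesian network whose conditional distributions are only known to lie in given sets. One of the simplest ways to describe such a set is to state a lower bound for each probability. The mass that these bounds leave unassigned is the *degree of ignorance*.

For this kind of model, [Andrade and Sick, 2009] introduced *Lower Bound Bayesian Networks* (LBBN). The unassigned mass is moved to a new state $N$, and a child that sees $N$ uses the smallest lower bound over all states of that parent. Ordinary inference in the resulting network gives outer approximations for prognostic queries. A main argument for the method is its cost. It takes $O((s+1)^p)$ operations for a node with $p$ parents of $s$ states, against the $O(4^p)$ quoted for the exact 2U algorithm when $s=2$. In multi-connected networks of treewidth $t$, the cost is $O((s+1)^t)$.

How far can these running times be improved? The enlarged table is highly redundant, since all of its entries are determined by $s^p$ numbers per state. One might therefore hope to evaluate an LBBN without ever expanding the table, at a cost close to that of a precise network.

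We show that this is impossible for monotone computations and, under SETH, for exact computations in general. Throughout, $s\ge2$ is fixed and $\varepsilon>0$ is arbitrary.

1. Our main result is an unconditional lower bound of $(s+1)^{(1-\varepsilon)p}$ for monotone real circuits. These may use sums, products, minima, maxima, and any other nondecreasing binary operation. The bound holds even for approximation within a factor $R^p$, for any fixed $R$, on polytrees chosen according to $\varepsilon$ and $R$.
2. On these polytrees, the exact lower probability needs only $O(ps^p)$ monotone operations. The approximation is thus exponentially more expensive, as a function of $p$, than the quantity it approximates.
3. Under SETH, general algorithms cannot compute the LBBN value exactly in time $O((s+1)^{(1-\varepsilon)p})$, for any fixed positive lower bounds and degree of ignorance of the parents. The same base is optimal for treewidth.

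The proofs identify the optimal base for other local models too. It is the number of focal sets for belief functions and, under SETH, the number of vertices for credal sets, provided that this number exceeds $s$.

Section 2 discusses earlier work, and Section 3 defines the quantities that we study. Section 4 contains the upper bounds, the two lower bounds, and a comparison of the resulting complexities. Section 5 concludes. An encoding lemma is proved in Appendix A.

## 2 RELATED WORK

Propagating only lower bounds goes back to [Fertig and Breese, 1990]. Interval methods for polytrees include A/R [Tessem, 1992], A/R+ [da Rocha et al., 2003], and 2U [Fagiuoli and Zaffalon, 1998], which is exact for binary variables. At a single node, LBBN combines the parents as independent random sets. This is known to be more cautious than strong independence [Couso et al., 2000]. Conservative inference with belief functions in chains was recently studied in [Sangalli et al., 2025].

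Known hardness results include the NP-hardness of inference in restricted credal networks [Mauá et al., 2014], the #P-completeness of Dempster's rule [Orponen, 1990], and the necessity of small treewidth for precise inference [Chandrasekaran et al., 2008]. They do not determine the base of the running time, and we know of no earlier result that does so for the problems considered here. For $s=2$, the rows of an LBBN table correspond to the $3^p$ subcubes of the Boolean cube. Several algorithms for truth tables have this same cost [Aaronson, 2003].

Our monotone bound uses the bottleneck counting method of [Haken and Cook, 1999]; see also [Pudlák, 1997, Jukna, 1999]. Separating a planted structure from a random input is familiar from the clique problem [Alon and Boppana, 1987, Błasiok and Meierhöfer, 2025]. In our problem the planted structure is exponentially large in $p$, and the usual branching argument for positive inputs does not give the right base. We replace it by a dimension argument based on the triangular criterion for polynomials [Babai and Frankl, 1992].

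The SETH reductions encode groups of Boolean variables in blocks, as in [Lokshtanov et al., 2018]. For $s=2$, our block constraint is the classical symmetric function with many prime implicants [Dunham and Fridshal, 1959]. Our upper bounds apply the algorithm of [Yates, 1937], and we claim no novelty for that technique.

## 3 INFERENCE AT A SINGLE NODE

### 3.1 DEFINITIONS

Let $S=\{1,\dots,s\}$. Consider a node $Y$ with independent parents $X_1,\dots,X_p$ and a state $y$. We call
$$L(x):=\underline P(Y=y\mid x),\qquad x\in S^p,$$
the *table* of $y$. Credal networks are separately specified and interpreted under strong independence.

**The exact value.** If the distribution of $X_i$ ranges over a polytope $K_i$, independently for different $i$, then the lower probability of $y$ is
$$E(L):=\min_{q_1\in K_1,\dots,q_p\in K_p}\ \sum_{x\in S^p}L(x)\prod_{i=1}^p q_i(x_i).$$
Lower bounds $\ell_i$ with degree of ignorance $\eta_i=1-\sum_a\ell_i(a)$ define the simplex $K_i=\{q:q\ge\ell_i\}$. It has at most $s$ vertices, each of which puts all of $\eta_i$ on one state.

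**The LBBN value.** Let $\mathcal F$ be a family of $V$ nonempty subsets of $S$, the *focal sets*, and let $m_1,\dots,m_p$ be probability distributions on $\mathcal F$. A *box* is a set $c=c_1\times\dots\times c_p$ with all $c_i\in\mathcal F$. Its mass is $m(c)=\prod_i m_i(c_i)$. We define
$$\mathrm{Bel}(L):=\sum_c m(c)\min_{x\in c}L(x).$$
For a 0/1 table, this is the belief of $\{L=1\}$ under independent random sets.

The LBBN of [Andrade and Sick, 2009] is the case $\mathcal F=\{\{1\},\dots,\{s\},S\}$ with $V=s+1$, where $S$ stands for the state $N$. In a polytree, the LBBN marginal of $y$ equals $\mathrm{Bel}(L)$, with $m_i$ the LBBN marginal of $X_i$.

**Monotone circuits.** A *monotone real circuit* has the entries $L(x)$ and arbitrary nonnegative constants as inputs. Each gate applies a function $[0,\infty)^2\to[0,\infty)$ that is nondecreasing in both arguments. The circuit may depend in any way on the graph and on the tables of the other nodes.

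Building the LBBN table with minima and then computing the marginal of $y$ by variable elimination, in any order, gives such a circuit. So does any fixed rearrangement of these minima, sums, and products.

### 3.2 EXAMPLE

Let $Y$ have two binary root parents, each with lower bounds $(0.4,0.4)$, and let $L(x)=1$ if $x_1=x_2$ and $L(x)=0$ otherwise. The LBBN table has nine rows. Only the boxes $\{(1,1)\}$ and $\{(2,2)\}$ avoid the zeros of $L$, so $\mathrm{Bel}(L)=0.32$.

For the exact value, we replace the two states of each parent by the two vertices $(0.6,0.4)$ and $(0.4,0.6)$, one parent at a time:
$$\begin{pmatrix}1&0\\0&1\end{pmatrix}\ \to\ \begin{pmatrix}0.6&0.4\\0.4&0.6\end{pmatrix}\ \to\ \begin{pmatrix}0.52&0.48\\0.48&0.52\end{pmatrix}.$$
The smallest entry is $E(L)=0.48$. The table never has more than four entries.

## 4 MAJOR RESULTS

We first generalize the example and then prove the lower bounds. Constants may depend on $s$ and $V$.

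### 4.1 UPPER BOUNDS

**Proposition 1.** *With $V$ focal sets, $\mathrm{Bel}$ has monotone circuits of size $O(p\max(s,V)^p)$. The same holds for $E$ if each $K_i$ has at most $V$ vertices. For parents described by lower bounds, $E$ therefore needs $O(ps^p)$ operations.*

*Proof.* Let $T_0=L$. For $E$, let $u_i$ range over the vertices of $K_i$ and set
$$T_i(u_1,\dots,u_i,x_{i+1},\dots,x_p):=\sum_{x_i}u_i(x_i)\,T_{i-1}(u_1,\dots,u_{i-1},x_i,\dots,x_p).$$
A multilinear function attains its minimum at a tuple of vertices, so $E(L)$ is the smallest entry of $T_p$.

For $\mathrm{Bel}$, let $u_i$ range over $\mathcal F$, replace the sum by the minimum of $T_{i-1}$ over $x_i\in u_i$, and finish with a weighted sum of the entries of $T_p$. In both cases each table has at most $\max(s,V)^p$ entries, and each entry costs $O(s)$ operations. □

This gives a propagation scheme for polytrees. In topological order, set $\hat\ell_Y(y):=E(L)$ with $K_i=\{q:q\ge\hat\ell_{X_i}\}$. Prognostic evidence fixes an ancestrally closed set of nodes, which can be treated as roots with known states. It thus suffices to consider marginals.

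**Proposition 2.** *In a polytree, $\hat\ell_Y(y)$ lies between the LBBN value and the exact lower probability of $y$. It is exact if all variables are binary.*

*Proof.* We use induction along the graph. In every compatible Bayesian network, the parents of $Y$ are independent and their marginals lie in the sets $K_i$. Hence $\hat\ell_Y(y)$ is a valid lower bound.

Next let $q_i\in K_i$. By induction, $q_i(a)\ge m_i(\{a\})$ for all $a$. We can therefore draw $c_i$ from $m_i$ and then a state $x_i\in c_i$ so that $x_i$ has distribution $q_i$. Doing this independently for all $i$ gives $L(x)\ge\min_{x'\in c}L(x')$. Taking expectations shows that $E(L)\ge\mathrm{Bel}(L)$.

For binary variables, $K_i$ is by induction the exact interval of $X_i$. The parents have disjoint sets of ancestors, so any tuple of endpoints can be attained, together with all entries $L(x)$. □

For binary variables this is the forward recursion of 2U, evaluated in $O(p2^p)$ operations.

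### 4.2 MONOTONE CIRCUITS

For $\beta>0$, let $m_\beta(F):=|F|^\beta/\mu$, where $\mu=\sum_{F\in\mathcal F}|F|^\beta$. If all parents have this distribution, a box $c$ has mass $|c|^\beta/\mu^p$.

**Theorem 1.** *Fix a family $\mathcal F$ of $V>s$ focal sets, $\varepsilon\in(0,1)$, and $R\ge1$. There are $\beta_0$ and $p_0$ such that the following holds for all $\beta\ge\beta_0$ and $p\ge p_0$. If all parents have the distribution $m_\beta$, then every monotone real circuit whose output lies between $R^{-p}\mathrm{Bel}(L)$ and $R^p\mathrm{Bel}(L)$ for all 0/1 tables $L$ has at least $V^{(1-\varepsilon)p}$ gates.*

The proof uses a large family of nearly disjoint boxes.

**Lemma 1.** *There is $\gamma>0$, depending only on $\mathcal F$ and $\varepsilon$, with the following property. For large $p$ and $\lambda:=e^{\gamma p}$, there is a set $\mathcal C$ of at least $V^{(1-\varepsilon/2)p}/(p+1)^V$ boxes that all have the same number $A\ge\lambda^3$ of points, and any two of which share at most $A/\lambda^3$ points.*

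*Proof.* Let $H$ be the binary entropy function. Choose $0<\delta\le1/(2V)$ with $2^{H(\delta)}V^\delta\le V^{\varepsilon/2}$, and set $\gamma=\delta/(3s^2)$.

Prescribe for each focal set a multiplicity $\lfloor p/V\rfloor$ or $\lceil p/V\rceil$, with sum $p$. At least $V^p/(p+1)^V$ boxes have these multiplicities, because this is the largest multinomial coefficient. They all have the same size $A$. Since $V>s$, some focal set is not a singleton, so $A\ge2^{\lfloor p/V\rfloor}\ge\lambda^3$ for large $p$.

From these boxes, greedily select a set $\mathcal C$ whose members pairwise differ in at least $\delta p$ coordinates. Each choice excludes at most $2^{H(\delta)p}V^{\delta p}$ boxes, which gives the stated size.

Let $c\ne c'$ be in $\mathcal C$. Suppose that $c_i\not\subseteq c'_i$ in $k$ coordinates and $c_i\subsetneq c_i'$ in $k'$ coordinates. From $\sum_i|c_i|=\sum_i|c_i'|$ we get $k'\le(s-1)k$, and hence $sk\ge k+k'\ge\delta p$. Each of the $k$ coordinates satisfies $|c_i\cap c_i'|\le(1-1/s)|c_i|$. Thus $|c\cap c'|\le Ae^{-k/s}\le A/\lambda^3$. □

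*Proof of Theorem 1.* Suppose that such a circuit has $G<V^{(1-\varepsilon)p}$ gates. We assume throughout that $p$ is large, independently of $\beta$. We identify a box with its indicator table.

**Positive and negative inputs.** The positive inputs are the boxes $c\in\mathcal C$. They satisfy $\mathrm{Bel}(c)\ge A^\beta/\mu^p$.

Let $v$ be a random 0/1 table whose entries are zero independently with probability $\pi:=\lambda/A$. Call $v$ *negative* if it has a zero in every box with at least $A/\sqrt\lambda$ points. By a union bound, this fails with probability at most $V^pe^{-\sqrt\lambda}$. A negative table satisfies
$$\mathrm{Bel}(v)\le V^p\lambda^{-\beta/2}A^\beta/\mu^p.$$
Choose $\beta_0>(2/\gamma)\ln(R^2V)$. Then the output of the circuit is strictly smaller on every negative input than on every positive input.

**Fences.** Set
$$r:=\lceil(\ln V)/\gamma\rceil,\qquad M:=(sp+1)^{2r},\qquad w:=\lfloor A/\lambda^2\rfloor .$$
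Since $r$ is constant and $\lambda$ grows exponentially, we have
$$MA/\lambda^3\le w,\qquad w\pi\le1/\lambda,\qquad(2w\pi)^{r+1}\le V^{-p}.\tag{1}$$

We process the nodes of the circuit in topological order. We maintain sets $\mathcal P$ and $\mathcal N$ of surviving positive and negative inputs, and initially all of them survive. Let $g$ be the function computed at a node.

- A *fence of $c\in\mathcal P$* at $g$ is a set $W\subseteq c$ that contains a zero of every $v\in\mathcal N$ with $g(v)<g(c)$.
- A *fence of $v\in\mathcal N$* at $g$ is a set $U$ of zeros of $v$ that meets every $c\in\mathcal P$ with $g(c)>g(v)$.

Fences remain fences when $\mathcal P$ and $\mathcal N$ shrink. We maintain the invariant that, at every processed node, each $c\in\mathcal P$ has a fence of size at most $w$ and each $v\in\mathcal N$ has a fence of size at most $r$.

At an input $L(x)$, either $\{x\}$ or the empty set is a fence. At a constant, the empty set is a fence.

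Now let $g$ be a gate with predecessors $g_1$ and $g_2$. By monotonicity, $g(v)<g(c)$ implies $g_1(v)<g_1(c)$ or $g_2(v)<g_2(c)$. Taking unions therefore gives fences at $g$ of size at most $2w$ and $2r$, respectively. Call a surviving input *bad* if it has no fence at $g$ of the size that the invariant requires. We delete all bad inputs simultaneously, which restores the invariant. It remains to bound what is deleted at one gate.

**The bad negative inputs have probability at most $V^{-p}$.** We build a tree whose vertices are sets $U\subseteq S^p$, starting from the empty set. Let $|U|\le r$. If every box of $\mathcal P$ meets $U$, then $U$ has no children. Otherwise, let $c_U$ maximize $g$ among the boxes of $\mathcal P$ that miss $U$, and let $W_U\subseteq c_U$ be a fence of $c_U$ of size at most $2w$. The children of $U$ are the sets $U\cup\{x\}$ with $x\in W_U$. Each has $|U|+1$ points.

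Suppose that a bad $v$ vanishes on a vertex $U$ with $|U|\le r$. Since $U$ is not a fence of $v$, some $c\in\mathcal P$ misses $U$ and has $g(c)>g(v)$. Then $g(c_U)>g(v)$, so $v$ has a zero in $W_U$ and vanishes on a child of $U$.

Consequently, every bad $v$ vanishes on one of at most $(2w)^{r+1}$ fixed sets of size $r+1$. By (1), this has probability at most $(2w\pi)^{r+1}\le V^{-p}$.

**At most $M$ positive inputs are bad.** Suppose that $c^1,\dots,c^{M+1}$ are bad, numbered so that $g(c^1)\le\dots\le g(c^{M+1})$. Let $W_i$ be the set of points of $c^i$ that also lie in another one of these boxes. By Lemma 1 and (1), $|W_i|\le MA/\lambda^3\le w$, so $W_i$ is not a fence of $c^i$. Hence some $v_i\in\mathcal N$ has $g(v_i)<g(c^i)$ and no zero in $W_i$.

Let $U_i$ be a fence of $v_i$ of size at most $2r$. It meets $c^j$ for every $j>i$, because $g(c^j)\ge g(c^i)>g(v_i)$. A point of $U_i\cap c^j$ cannot lie in $c^i$, since it would then be a zero of $v_i$ in $W_i$. Thus $U_i\setminus c^i$ meets every $c^j$ with $j>i$, and it misses $c^i$.

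Describe a box $c$ by $sp$ variables $z_{k,a}$, where $z_{k,a}=1$ if $a\notin c_k$ and $z_{k,a}=0$ otherwise. The linear form $\sum_k z_{k,x_k}$ vanishes exactly when $x\in c$. The polynomial
$$Q_i:=\prod_{x\in U_i\setminus c^i}\ \sum_{k=1}^p z_{k,x_k}$$
has degree at most $2r$. It is nonzero at $c^i$ and zero at every $c^j$ with $j>i$. So $Q_1,\dots,Q_{M+1}$ are linearly independent. But the polynomials of degree at most $2r$ in $sp$ variables form a space of dimension at most $M$, a contradiction.

**The output.** At most $GM<|\mathcal C|$ positive inputs are deleted in total, so some $c$ survives. At the output it has a fence $W$ of size at most $w$. Every surviving negative input has a smaller output than $c$, and therefore a zero in $W$. Hence $\mathcal N$ has probability at most $w\pi\le1/\lambda$.

On the other hand, $\mathcal N$ has probability at least $1-V^pe^{-\sqrt\lambda}-GV^{-p}$, which tends to 1. This contradiction proves the theorem. □

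For LBBN, a large $\beta$ means that the parents are mostly in the state $N$. This does not require much ignorance in any given table, because ignorance accumulates along paths.

**Corollary 1.** *Fix $s\ge2$, $\eta,\varepsilon\in(0,1)$, and $R\ge1$. For large $p$ there is a polytree with $O(p)$ nodes, at most $s$ states per node, and all degrees of ignorance at most $\eta$, which has a node $Y$ with $p$ parents and the following two properties.*

*(a) Every monotone real circuit that approximates the LBBN value of $y$ within a factor $R^p$, as a function of the table $L$, has at least $(s+1)^{(1-\varepsilon)p}$ gates.*

*(b) The exact lower probability of $y$ has a monotone circuit of size $O(ps^p)$.*

*Proof.* Let $Y$ be binary, with a precise table. Let each parent be the last node of a separate chain of $d$ nodes with $s$ states. The root of a chain has lower bound $(1-\eta)/s$ for every state. Each later node has lower bound $1-\eta$ for the state of its predecessor and $0$ for all other states.

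In the LBBN, a chain that enters $N$ stays there. Each parent of $Y$ therefore has mass $(1-\eta)^d/s$ on every singleton and mass $1-(1-\eta)^d$ on $N$. These masses equal $m_\beta$ for some $\beta$ that tends to infinity with $d$. For a large constant $d$, Theorem 1 gives (a).

In the credal network, one step of a chain maps a marginal $q$ to $(1-\eta)q+\eta u$, where $u$ is an arbitrary distribution. The marginal of a parent thus ranges over the whole simplex $\{q:q\ge(1-\eta)^d/s\}$, and Proposition 1 gives (b). □

### 4.3 GENERAL ALGORITHMS

Monotone circuits cannot subtract or branch on their input. To cover arbitrary deterministic algorithms we assume SETH [Impagliazzo and Paturi, 2001]: there is no $\varepsilon>0$ such that, for every $k$, satisfiability of $k$-CNF formulas with $n$ variables can be decided in time $O(2^{(1-\varepsilon)n})$.

**Theorem 2.** *Assume SETH, and fix $s\ge2$ and $\varepsilon>0$.*

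*(a) Fix a family of $V>s$ focal sets and positive rational masses on it, shared by all parents. No algorithm computes $\mathrm{Bel}(L)$ exactly for all 0/1 tables in time $O(V^{(1-\varepsilon)p})$.*

*(b) Fix a rational polytope $K$ of distributions on $S$ with $V>s$ vertices, shared by all parents. No algorithm computes $E(L)$ within additive error $1/p^2$ in time $O(V^{(1-\varepsilon)p})$, even if the entries of $L$ have $O(\log p)$ bits.*

*(c) Consider networks with at most $s$ states and at most two parents per node, given with a tree decomposition of the moral graph of width $t$. No algorithm computes their LBBN marginals exactly in time $(s+1)^{(1-\varepsilon)t}$ times a polynomial in the input size.*

All three parts rest on one encoding. Let $(\mathcal F,\preceq)$ be a partial order with $V$ elements. A *clause* on $c\in\mathcal F^p$ is a disjunction of literals $[c_i\preceq F]$, with at most one literal for each index $i$.

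Given an integer $\rho$, we divide the indices into *blocks* of length $\rho V$. Within a block, put
$$I_F:=\{i:c_i\preceq F\},\qquad n_F:=\rho\,|\{F':F'\preceq F\}|.$$
We call $c$ *balanced* if each element of $\mathcal F$ occurs $\rho$ times in every block. By induction along the order, this is equivalent to $|I_F|=n_F$ for all $F$ and all blocks.

**Lemma 2.** *Fix the partial order with $V\ge2$, constants $k$ and $C$, and $\varepsilon'\in(0,1)$. There are a constant $\rho$ and a polynomial-time algorithm that turns a $k$-CNF formula $\varphi$ with $n$ variables and at most $Cn$ clauses into a set $\Gamma$ of $O(p)$ clauses of bounded width on $\mathcal F^p$, such that:*

1. *$V^p=O(2^{(1+\varepsilon')n})$.*
2. *Every $c$ that satisfies $\Gamma$ has $|I_F|\ge n_F$ for all $F$ and all blocks.*
3. *Some balanced $c$ satisfies $\Gamma$ if and only if $\varphi$ is satisfiable.*

The proof is in Appendix A.

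*Proof of Theorem 2.* By decreasing $\varepsilon$ we may assume $s<V^{1-\varepsilon}$, where $V=s+1$ in part (c).

We use the sparsification lemma [Impagliazzo et al., 2001]. For all $k$ and $\varepsilon'>0$ there is $C$ such that a $k$-CNF formula with $n$ variables can be written, in time $2^{\varepsilon'n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\varepsilon'n}$ $k$-CNF formulas on these variables with at most $Cn$ clauses each.

Take $\varepsilon'=\varepsilon/4$ and apply Lemma 2 to each of these formulas. In each part we show that the assumed algorithm decides the formula in time $V^{(1-\varepsilon)p}\mathrm{poly}(p)$. The total time is then $2^{(1-\varepsilon/2)n}\mathrm{poly}(n)$ for every $k$, which contradicts SETH.

**(a)** Order the focal sets by inclusion. A clause $\bigvee_{i\in T}[c_i\subseteq F_i]$ is false exactly when the box $c$ meets the set $\{x:x_i\notin F_i\text{ for all }i\in T\}$. Let $Z$ be the union of these sets over all clauses of $\Gamma$. Then $c$ satisfies $\Gamma$ if and only if it misses $Z$.

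Let $H_F$ be the set of points that have, in every block, at most $n_F$ coordinates in $F$. A box meets $H_F$ if and only if $|I_F|\le n_F$ in every block, as one sees by choosing $x_i\in c_i\setminus F$ wherever possible. By Lemma 2, $\varphi$ is satisfiable if and only if some box misses $Z$ and meets every $H_F$.

For $J\subseteq\mathcal F$, let $L_J$ be the table that is zero on $Z\cup\bigcup_{F\in J}H_F$ and one elsewhere. By inclusion and exclusion, the total mass of the boxes in question is
$$\sum_{J\subseteq\mathcal F}(-1)^{|J|}\,\mathrm{Bel}(L_J).\tag{2}$$
All masses are positive, so (2) is positive exactly when $\varphi$ is satisfiable. There is a constant number of tables, and each can be built in time $s^p\mathrm{poly}(p)$.

**(b)** Let $\mathcal F$ be the set of vertices of $K$, with $\preceq$ being equality. Then $n_F=\rho$, so property 2 forces every solution of $\Gamma$ to be balanced.

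For each vertex $u$, choose an integer vector $h_u\in\mathbb Z^S$ with $\langle h_u,u\rangle=0$ and $\langle h_u,u'\rangle>0$ for all other vertices $u'$. It exists because a vertex is exposed by an affine function, and on distributions every affine function is linear.

To a clause $\bigvee_{i\in T}[c_i=u_i]$ we assign the function $x\mapsto\prod_{i\in T}h_{u_i}(x_i)$. Under a tuple $c$ of vertices, its expectation is $\prod_{i\in T}\langle h_{u_i},c_i\rangle$. This is zero if the clause holds. Otherwise it is at least a positive constant, since the width is bounded.

Let $f$ be the sum of these functions, and let $B=O(p)$ be a positive integer with $|f|\le B$. Then $L:=1/2+f/(2B)$ is a valid table, which can be built in time $s^p\mathrm{poly}(p)$. We have $E(L)=1/2$ if $\varphi$ is satisfiable, and $E(L)\ge1/2+\Omega(1/p)$ otherwise. For large $p$, an error of $1/p^2$ distinguishes the two cases.

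**(c)** Take $p$ roots with fixed positive rational lower bounds and positive ignorance, and use (2) with the focal sets of LBBN. The term $\mathrm{Bel}(L_J)$ is the probability that $\Gamma$ holds and that, for each $F\in J$, some block has $|I_F|>n_F$. Literals $[c_i\subseteq S]$ are always true. So this event is either constant or an AND/OR formula of size $O(p)$ in the literals $[c_i=\{a\}]$.

Realize the formula by deterministic binary nodes, with one node $[X_i=a]$ for each leaf and one node with two parents for each gate. The minimum rule of LBBN has the following effect.

- A leaf is in the state *true* exactly when its root is in the state $a$.
- An AND node is *true* exactly when both parents are *true*.
- An OR node is *true* exactly when at least one parent is *true*.

The LBBN marginal of *true* at the top node is therefore $\mathrm{Bel}(L_J)$. Without the roots, the moral graph has an evident tree decomposition of width at most 2. Adding the roots to every bag gives $t\le p+2$. □

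### 4.4 COMPUTATIONAL COMPLEXITY

Table 1 collects the results.

Table 1: Complexity for Fixed $s$ and $V$ (Upper Bounds up to Polynomial Factors).

| Task | Upper bound | Lower bound | Setting of the lower bound |
|---|---|---|---|
| LBBN, one node | $(s+1)^p$ | $(s+1)^{(1-\varepsilon)p}$ | monotone circuits; SETH |
| $V>s$ focal sets, one node | $V^p$ | $V^{(1-\varepsilon)p}$ | monotone circuits; SETH |
| Exact, parents given by lower bounds | $s^p$ | $s^p$ | size of the table |
| Exact, parents with $V>s$ vertices | $V^p$ | $V^{(1-\varepsilon)p}$ | SETH |
| LBBN, treewidth $t$ | $(s+1)^t$ | $(s+1)^{(1-\varepsilon)t}$ | SETH |

For binary variables, the first and third rows reverse the ranking of LBBN and 2U in [Andrade and Sick, 2009]. For a table with $n=2^p$ entries, the exact forward step takes $O(n\log n)$ operations. The LBBN step has exponent $\log_23\approx1.585$ in $n$, in both models. For general $s$, A/R also has a cost of order $ps^p$, but it was less accurate than LBBN in the experiments of that paper. The scheme of Proposition 2 is never less accurate than LBBN on polytrees.

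The fourth row covers the bounds that A/R+ computes in its forward step. For example, the intervals $[1/6,1/2]$ on three states define a hexagon, so the optimal base is 6 under SETH. If the upper bounds are dropped, the base becomes 3. With all nonempty subsets as focal sets, the second row gives the base $2^s-1$.

The lower bounds are asymptotic and say nothing about small in-degrees. Theorem 1 concerns relative error for values that are exponentially small, and it needs masses that favor large focal sets. For arbitrary positive masses we have only the conditional bound of Theorem 2(a). Neither theorem obstructs a constant *additive* error for $\mathrm{Bel}$, which can be obtained by sampling boxes.

## 5 CONCLUSIONS

We determined the optimal base of the running time of LBBN inference for a fixed number of states. With respect to in-degree, the base $s+1$ is optimal for monotone real circuits without any assumption. Under SETH it is optimal for all exact algorithms, with respect to both in-degree and treewidth.

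Specifying only lower bounds is itself computationally favorable, because the resulting credal sets have at most $s$ vertices. The additional cost comes from representing ignorance as a state. In polytrees it can be avoided by computing a different bound that is at least as tight. It remains open whether the monotone lower bound holds for the exact LBBN value under every fixed positive mass function.

## A Appendix

*Proof of Lemma 2.* Write $b=\rho V$. Number the elements $F_1,\dots,F_V$ so that $F_i\preceq F_j$ implies $i\le j$.

**Storing bits in a block.** A balanced block is given by the sets $B_j=\{i:c_i=F_j\}$, each of size $\rho$. The set $I_{F_j}$ is the union of $B_j$ and the sets $B_i$ with $F_i\prec F_j$. Once $B_1,\dots,B_{j-1}$ are fixed, there are
$$a_j:=\binom{(V-j+1)\rho}{\rho}$$
choices of $B_j$, and they give distinct sets $I_{F_j}$. Let $\kappa_j:=\lfloor\log_2(a_j/(Vb))\rfloor$ if $a_j\ge Vb$, and $\kappa_j:=0$ otherwise.

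We claim that there is a map $\chi_j$ from subsets of the block to $\{0,1\}^{\kappa_j}$ such that, for every choice of $B_1,\dots,B_{j-1}$, the value $\chi_j(I_{F_j})$ can be made arbitrary by choosing $B_j$. This is trivial for $\kappa_j=0$. Otherwise, choose $\chi_j$ uniformly at random. There are at most $V^b$ earlier choices and at most $2^b$ values. A given value is missed after a given choice with probability at most $\exp(-a_j2^{-\kappa_j})\le e^{-Vb}$. Since $(2V)^be^{-Vb}<1$, a suitable map exists.

Choosing $B_1,B_2,\dots$ in turn, we see that
$$c\ \mapsto\ \big(\chi_1(I_{F_1}),\dots,\chi_V(I_{F_V})\big)$$
maps the balanced blocks onto $\{0,1\}^\kappa$, where $\kappa=\sum_j\kappa_j$. We have $\kappa_j\ge\log_2(a_j/(2Vb))$ and $\prod_ja_j\ge V^b/(b+1)^V$. Hence $\kappa\ge b\log_2V-O(\log b)$. Fix $\rho$ so large that $b\log_2V\le(1+\varepsilon'/3)\kappa$. The maps $\chi_j$ then have constant size.

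**Assigning variables to blocks.** We place at most $\kappa$ variables of $\varphi$ in each block, so that no two variables of the same clause share a block. Choose a constant integer $\Delta\ge3kC\kappa/\varepsilon'$.

At most $kCn/\Delta$ variables occur in more than $\Delta$ clauses, and each of them gets its own block. Color the other variables greedily with $k\Delta+1$ colors, so that variables of a common clause have different colors. Split each color class into groups of $\kappa$ variables and at most one smaller group.

This uses at most $(1+\varepsilon'/3)n/\kappa+O(1)$ blocks. Therefore $p\log_2V\le(1+\varepsilon'/3)^2n+O(1)$, which gives property 1. Each variable is identified with its own bit of one of the values $\chi_j(I_{F_j})$ in its block.

**The clauses.** For every block, every $F$, and every set $T$ of $b-n_F+1$ indices of the block, include the clause $\bigvee_{i\in T}[c_i\preceq F]$ in $\Gamma$. These clauses hold exactly when $|I_F|\ge n_F$ throughout. This gives property 2, and every balanced $c$ satisfies them.

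For a set $T$ of $n_F$ indices of a block, let
$$D_{F,T}:=\bigvee_{i\notin T}[c_i\preceq F],$$
where $i$ ranges over that block. It is false exactly when $I_F\subseteq T$. For balanced $c$, this means $I_F=T$.

Consider a clause of $\varphi$ with $l\le k$ variables. They lie in different blocks and are read from $\chi_{j_1},\dots,\chi_{j_l}$, say. Take every tuple $(T_1,\dots,T_l)$ of index sets in these blocks, with $|T_u|=n_{F_{j_u}}$, for which the bits read from $\chi_{j_1}(T_1),\dots,\chi_{j_l}(T_l)$ falsify the clause. For each such tuple, include
$$D_{F_{j_1},T_1}\vee\dots\vee D_{F_{j_l},T_l}$$
in $\Gamma$. The blocks are different, so no index occurs twice. The width is at most $kb$, and $\Gamma$ has $O(n)=O(p)$ clauses in total.

A balanced $c$ satisfies $\Gamma$ exactly when the assignment that it stores satisfies $\varphi$. Every assignment is stored by some balanced $c$, which gives property 3. □
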